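# Minimax Rates for Progressive Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progressive solver ProgOT of Kassraie et al. (2024) estimates an optimal transport (OT) map in $\mathbb R^d$ by composing entropic steps of lengths $\alpha_0,\dots,\alpha_K$. Its known guarantee is a squared error of order $n^{-1/d}$ from $n$ samples, for very smooth maps and vanishing step lengths. We prove the rate $n^{-2/d}$ for $d\ge3$, which is minimax optimal for bi-Lipschitz maps, and we allow arbitrary step lengths. The schedule enters only through a power of $\sum_k\alpha_k$, so $K$ steps at constant speed cost a factor polylogarithmic in $K$. The rate follows from a deterministic inequality that also covers inexact Sinkhorn solves, the output coupling, and nonconvex or low-dimensional supports. For $d\ge4$, we further show that the rate $n^{-1/d}$ holds, up to logarithms, with no regularity of the map. Finally, we give an example in which the last step cannot correct the bias of the first.

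## 1 Introduction

Aligning two datasets often amounts to estimating the OT map $T_0$ between distributions $\mu$ and $\nu$ from $n$ samples of each. A standard estimator is the entropic map (Pooladian and Niles-Weed, 2021), which is computed by Sinkhorn's algorithm (Cuturi, 2013). ProgOT (Kassraie et al., 2024) calls this estimator repeatedly. At step $k$ it moves each source point a fraction $\alpha_k$ of the way to its entropic image, and then solves a new problem from the displaced points.

Theorem 3 of Kassraie et al. bounds the expected squared $L^2(\mu)$ error of the resulting map by $n^{-1/d}$, up to a polynomial in $\log n$ and $K$. It assumes that $T_0$ is bi-Lipschitz with a $C^3$ inverse, and it requires $\alpha_k\asymp n^{-1/d}$. For fixed $K$, the points then barely move before the last step. The schedules used in that paper's experiments move them a macroscopic distance and are not covered.

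The theory of one-step estimators has since advanced. Building on Manole et al. (2024) and Balakrishnan and Manole (2025), Kato and Wang (2026) prove that a single entropic map with regularization $\varepsilon$ has squared error
$$O\big(W_2^2(\hat\mu,\mu)+W_2^2(\hat\nu,\nu)+\varepsilon\big)$$
when $T_0$ is bi-Lipschitz and $\mu$ is a doubling measure with convex support. This gives the minimax rate $n^{-2/d}$ for $d>4$. Without regularity of $T_0$, Cazelles et al. (2026) obtain the $L^1$ rate $n^{-1/(4d)}$ for an unregularized one-step estimator.

These results do not pass directly to a composition. An intermediate map is evaluated at points produced by the earlier steps, whereas a one-step bound controls it only under a fixed population measure. Moreover, losing a constant factor at each step gives a bound exponential in $K$.

**Our contribution: one energy for the whole trajectory.** We compare each entropic plan with a weighted average of its predecessors. This yields an energy that barely increases along the algorithm. We use it to show that ProgOT

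- attains the minimax rate $n^{-2/d}$ for every step schedule, up to a power of $\sum_k\alpha_k$, with no factor of $\log n$ and no $C^3$ assumption (Theorem 2 and Corollary 3);
- needs no convexity of the supports, which extends the bound of Kato and Wang for discrete inputs even when there is only one step;
- attains the rate $n^{-1/d}$, up to logarithms, for arbitrary bounded targets and possibly discontinuous maps (Theorem 4);
- can be inconsistent if an early regularization is held fixed (Proposition 6).

## 2 Background

**Optimal transport.** We use the cost $\frac12|x-y|^2$ and write $W_2$ for the 2-Wasserstein distance. The supports $\mathcal X,\mathcal Y$ of $\mu,\nu$ lie in the closed ball $B_R=B(0,R)$. The OT map is $T_0=\nabla\varphi$, where $\varphi$ is convex and $(T_0)_\#\mu=\nu$. If $\mu$ has a density, such a $\varphi$ exists (Brenier, 1991) and can be taken $R$-Lipschitz on $\mathbb R^d$.

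Let $\psi$ be the convex conjugate of $\varphi$, and define the Fenchel gap
$$D(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle .$$
Each $y\in\mathcal Y$ is a subgradient of $\varphi$ at some $x'\in\mathcal X$. Hence, for $x\in\mathcal X$,
$$D(x,y)=\varphi(x)-\varphi(x')-\langle y,x-x'\rangle\in[0,4R^2]. \tag{1}$$

**Entropic OT.** Let $\hat\mu,\hat\nu$ be finitely supported probability measures on $\mathcal X,\mathcal Y$. Given $\varepsilon>0$ and a probability measure $w$ on the atoms of $\hat\nu$, set
$$\phi(x)=\varepsilon\log\int e^{\langle x,y\rangle/\varepsilon}\,w(dy),\qquad p(dy|x)=e^{(\langle x,y\rangle-\phi(x))/\varepsilon}\,w(dy). \tag{2}$$
The function $\phi$ is smooth and convex. Its gradient $\nabla\phi(x)=\int y\,p(dy|x)$ is the entropic map. Sinkhorn's algorithm adjusts $w$, which is a reparametrization of its dual vector, so that $\int p(\cdot|x)\,\hat\mu(dx)$ approaches $\hat\nu$.

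## 3 Progressive Estimation with Arbitrary Steps

### 3.1 Method

We recall the algorithm of Kassraie et al. in a form that allows each Sinkhorn solve to stop early.

**Definition 1 (ProgOT).** Fix $K\ge0$, step lengths $\alpha_k\in[0,1]$ with $\alpha_K=1$, regularizations $\varepsilon_k>0$ and thresholds $\tau_k\ge0$. Start from $\hat\mu^{(0)}=\hat\mu$. For $k=0,\dots,K$:

- take any $\phi_k,p_k$ of the form (2), with regularization $\varepsilon_k$ and weights $w_k$, such that $\nu_k=\int p_k(\cdot|x)\,\hat\mu^{(k)}(dx)$ satisfies $\|\nu_k-\hat\nu\|_1\le\tau_k$;
- set $\mathscr S^{(k)}=(1-\alpha_k)\mathrm{Id}+\alpha_k\nabla\phi_k$ and $\hat\mu^{(k+1)}=\mathscr S^{(k)}_\#\hat\mu^{(k)}$.

Let $\Sigma=\mathscr S^{(K-1)}\circ\cdots\circ\mathscr S^{(0)}$. The *map estimator* is $\mathscr T=\nabla\phi_K\circ\Sigma$, and the *coupling* is $\hat\pi(dx,dy)=\hat\mu(dx)\,p_K(dy|\Sigma(x))$.

We measure their errors by
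$$\mathrm{err}(\mathscr T)=\|\mathscr T-T_0\|_{L^2(\mu)}^2,\qquad \mathrm{err}(\hat\pi)=\int|y-T_0(x)|^2\,d\hat\pi .$$
The step schedule appears in our bounds through
$$A=\sum_{k=0}^K\alpha_k\ge1,\qquad s_k=\prod_{l<k}(1-\alpha_l).$$
Here $s_k$ is the fraction of the path that remains before step $k$.

### 3.2 Theoretical Guarantees

Kassraie et al. make three assumptions.

- **(A1)** Both measures have bounded densities on a compact convex set $\Omega$, and the density of $\nu$ is bounded below on $\Omega$.
- **(A2)** $T_0^{-1}$ is of class $C^3$.
- **(A3)** $\lambda I\preceq\nabla T_0\preceq\Lambda I$ on $\Omega$, for some $\lambda,\Lambda>0$.

We drop (A2) and relax the other two.

- **(B1)** For some $\gamma\ge1$ and $q>0$, we have $\nu(B(y,ar))\le\gamma a^q\nu(B(y,r))$ for all $y\in\mathcal Y$, $r>0$ and $a\ge1$. Any $y,y'\in\mathcal Y$ are joined by a curve in $\mathcal Y$ of length at most $\gamma|y-y'|$.
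- **(B2)** On a convex set containing $\mathcal X$, the potential $\varphi$ is $\lambda$-strongly convex and its gradient is $\Lambda$-Lipschitz.

Conditions (A1) and (A3) imply (B1) and (B2) with $q=d$, because $|\Omega\cap B(y,ar)|\le a^d|\Omega\cap B(y,r)|$ for convex $\Omega$. Under (B2) the map $T_0$ is bi-Lipschitz, so (B1) may equally be imposed on $\mu$. This covers the assumptions of Kato and Wang. Condition (B1) also holds for densities bounded above and below on a bounded connected Lipschitz domain, or on a compact connected smooth submanifold of dimension $q$.

**Theorem 2 (Stability of progressive entropic maps).** *Assume (B1) and (B2). For any run of Definition 1, let*
$$\Delta=W_2^2(\hat\mu,\mu)+W_2^2(\hat\nu,\nu)+\sum_{k=0}^K\alpha_k(\varepsilon_k+\tau_k).$$
*Then*
$$\mathrm{err}(\mathscr T)\le CA^{2q+5}\Delta,\qquad \mathrm{err}(\hat\pi)\le CA^3\Delta,$$
*where $C$ depends only on $d,R,\gamma,q,\lambda,\Lambda$.*

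In the statistical results, $\hat\mu$ and $\hat\nu$ are the empirical measures of independent i.i.d. samples of size $n\ge2$, and the schedules are deterministic.

**Corollary 3 (Minimax rate).** *Assume either (A1) and (A3) with $q=d\ge3$, or (B1) and (B2) with $q>4$. If $\varepsilon_k,\tau_k\le n^{-2/q}$ for all $k$, then*
$$\mathbb E\,\|\mathscr T-T_0\|^2_{L^2(\mu)}\le CA^{2q+6}\,n^{-2/q},$$
*with $C$ independent of $n$, $K$ and the schedules. Conversely, take $\Omega=[0,1]^d$ and suitable fixed constants in (A1) and (A3). Over the resulting class, every estimator has worst-case risk at least $cn^{-2/d}$.*

The lower bound is essentially due to Hütter and Rigollet (2021). It concerns the class without (A2), since additional smoothness allows other estimators to converge faster. Note also that our regularization is smaller than the choice $\varepsilon_k\asymp n^{-1/(2d)}$ of Kassraie et al. We claim no improvement at that larger value.

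The next result removes (A2), (A3) and every assumption on the target except boundedness.

**Theorem 4 (Consistency without regularity).** *Let $d\ge4$, let $\mu$ have a density at most $\mu_{\max}$ on $B_R$, and let $\nu$ be any probability measure on $B_R$. If $\varepsilon_k,\tau_k\le n^{-2/d}$ for all $k$, then*
$$\mathbb E\,\mathrm{err}(\hat\pi)\le C(A+\log n)^2\,n^{-1/d}\log n .$$
*If also $s_K>0$, then*
$$\mathbb E\,\mathrm{err}(\mathscr T)\le\mathbb E\,\mathrm{err}(\hat\pi)+Cs_K^{1-d}\Big(\frac{\log n}{n}\Big)^{1/d}.$$
*Here $C$ depends only on $d,R,\mu_{\max}$.*

Complete proofs are in Appendix A.

*Proof sketch.* The position of a point after $k$ steps is an affine function of its starting point and of the average of its past destinations. We rewrite the $k$-th transport cost as a nonnegative function $c_k$ that penalizes distance from this average. Proposition 5 below shows that the cost of the averaged past plan can increase only to the extent that the new plan is more expensive than it.

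On the training points, this excess is small by entropic optimality. At a test point, under (B1) and (B2), we bound it by comparing the entropic and true potentials along a curve in $\mathcal Y$. For Theorem 4 we argue differently. The map $\mathscr T$ is a difference of two homeomorphisms with Lipschitz inverses. A volume argument then bounds its average oscillation, and hence the difference between its training and test errors. ∎

**Proposition 5 (Energy inequality along a trajectory).** *Fix $\kappa\in(0,1]$ and put*
$$\rho_k=1-(1-\kappa)s_k,\quad \beta_k=\frac{\alpha_k}{\rho_{k+1}},\quad B=\sum_{k=0}^K\beta_k,\quad \psi_k=s_k\psi+\frac{1-s_k}{2}|\cdot|^2 .$$
*Given $(x,z)\in\mathcal X\times\mathcal Y$, let $x_0=x$, $\bar p_0=\delta_z$, and*
$$x_{k+1}=\mathscr S^{(k)}(x_k),\qquad \bar p_{k+1}=(1-\beta_k)\bar p_k+\beta_k\,p_k(\cdot|x_k).$$
*Let $z_k$ be the mean of $\bar p_k$. Choose a number $b$ such that*
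$$G(y)=D(x,y)-\tfrac\kappa2|y-z|^2+b$$
*is nonnegative on $\mathcal Y$, and define*
$$c_k(y)=\frac{s_k}{\rho_k}G(y)+\frac12|y-z_k|^2,\qquad L_k=\int c_k\,d\bar p_k,\qquad M_k=\int c_k(y)\,p_k(dy|x_k).$$
*Then:*

1. *$x_k=s_k(x-\kappa z)+\rho_kz_k$, and $\rho_kc_k(y)-\psi_k(y)+\langle x_k,y\rangle$ does not depend on $y$.*
2. *$L_0=G(z)/\kappa$ and $L_{k+1}\le(1-\beta_k)L_k+\beta_kM_k$.*
3. *$z_{K+1}=\mathscr T(x)$. Both $\max_{k\le K+1}|z_k-z|^2$ and $\int|y-z|^2p_K(dy|x_K)$ are at most $2B\sum_k\beta_kM_k$.*

The use of an averaged past plan is in the spirit of fictitious play for games with identical interests (Monderer and Shapley, 1996).

## 4 Choosing Schedules for ProgOT

**Step lengths.** We always have $A\le K+1$ and $A\le1+\log(1/s_K)$. Under (A1) and (A3), with $d\ge3$ and $\varepsilon_k,\tau_k\le n^{-2/d}$, Corollary 3 gives the following bounds.

| Steps before the last | Bound on $A$ | Risk, up to a constant |
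|---|---|---|
| $\alpha_k\asymp n^{-1/d}$ and $K\lesssim n^{1/d}$ | $O(1)$ | $n^{-2/d}$ |
| Any number of steps, with $s_K$ bounded below | $O(1)$ | $n^{-2/d}$ |
| Constant speed, $s_k=1-\frac{k}{K+1}$ | $1+\log(K+1)$ | $n^{-2/d}\log^{2d+6}(K+2)$ |
| Accelerated, $s_k=1-(\frac{k}{K+1})^2$ | $1+\log(K+1)$ | $n^{-2/d}\log^{2d+6}(K+2)$ |
| Arbitrary | $K+1$ | $n^{-2/d}(K+1)^{2d+6}$ |

In particular, a constant-speed run with polynomially many steps in $n$ is minimax optimal up to logarithms. For the same schedule, Theorem 4 gives $n^{-1/d}$ times a polynomial in $\log n$ and $K$, which is the bound of Kassraie et al. without their regularity assumptions.

**Regularization.** Theorem 2 weights $\varepsilon_k$ by $\alpha_k$, so a short step may use a large regularization. Kassraie et al. suggest more, namely that later steps correct the bias of earlier ones. Exact correction fails in general.

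**Proposition 6 (Early bias can persist).** *For every $d\ge2$, some pair $(\mu,\nu)$ satisfying (A1)–(A3) has the following property. Run ProgOT with $K=1$ and exact solves. For any fixed $\alpha_0\in(0,1)$ and $\varepsilon_0>0$, and any sequence $\varepsilon_1=\varepsilon_1(n)>0$,*
$$\liminf_{n\to\infty}\mathbb E\,\mathrm{err}(\mathscr T)>0 .$$

**Thresholds.** Suppose Sinkhorn's algorithm stops with exact column sums and with row sums within $\tau_k$ of their targets in $\ell^1$. Rescaling the rows to their targets changes the matrix by at most $\tau_k$ in $\ell^1$. The usual stopping rule therefore meets the requirement of Definition 1, whatever the initialization.

## Conclusion

For bi-Lipschitz maps, ProgOT attains the minimax rate with arbitrary step lengths, up to a power of their sum. It remains consistent at a polynomial rate when the map is discontinuous. We do not know whether the dependence on $A$ in Theorem 2 can be removed, and we do not claim that the exponent in Theorem 4 is optimal.

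## A Proofs

**Preliminaries.** We use three known facts about empirical measures of $n$ i.i.d. points.

- **(F1)** If $\nu$ has a density bounded above and below on $[0,1]^d$, with $d\ge3$, then $\mathbb EW_2^2(\hat\nu,\nu)\le Cn^{-2/d}$ (see Manole et al., 2024, and Divol, 2021, for a short proof on the torus).
- **(F2)** If $q>4$ and, for every $r\le1$, the support of $\nu$ is covered by $C_0r^{-q}$ balls of radius $r$, then $\mathbb EW_2^2(\hat\nu,\nu)\le Cn^{-2/q}$ (Weed and Bach, 2019).
- **(F3)** For any $\mu,\nu$ on $B_R$ and $d\ge4$, $\mathbb E|W_2^2(\hat\mu,\hat\nu)-W_2^2(\mu,\nu)|\le C_{d,R}\,n^{-2/d}\log n$ (Chizat et al., 2020, Theorem 2).

**Notation conventions.** We write $\mathbb E$ for expectation over the samples, and $\mathsf E$ for expectation over auxiliary variables with the samples fixed. The symbols $\mathrm H$ and $\mathrm I$ denote Shannon entropy and mutual information. The constant $C$ may change from line to line, and depends only on the parameters allowed in the result being proved.

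### A.1 Properties of progressive trajectories

*Proof of Proposition 5.* We have $\rho_{k+1}=(1-\alpha_k)\rho_k+\alpha_k$. Hence $\beta_k\in[0,1]$ and
$$\rho_{k+1}z_{k+1}=(1-\alpha_k)\rho_kz_k+\alpha_k\nabla\phi_k(x_k).$$
The formula for $x_k$ follows by induction. Expanding the squares in $\rho_kc_k$ and using $\rho_k-\kappa s_k=1-s_k$ gives the rest of part 1.

The value of $L_0$ follows from $s_0=1$ and $\rho_0=\kappa$. The ratio $s_k/\rho_k$ is nonincreasing, $G\ge0$, and $z_{k+1}$ minimizes $a\mapsto\int|y-a|^2d\bar p_{k+1}$. Therefore
$$L_{k+1}\le\int c_k\,d\bar p_{k+1}=(1-\beta_k)L_k+\beta_kM_k,$$
which is part 2.

Since $s_{K+1}=0$, we have $\rho_{K+1}=\beta_K=1$ and $z_{K+1}=x_{K+1}=\mathscr T(x)$. Since $G\ge0$, we have $\int|y-z_k|^2p_k(dy|x_k)\le2M_k$, and so $|z_{k+1}-z_k|\le\beta_k\sqrt{2M_k}$. By the triangle inequality, both quantities in part 3 are at most $(\sum_k\beta_k\sqrt{2M_k})^2$. Cauchy–Schwarz completes the proof. ∎

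Every choice of $b$ below lies in $[0,8R^2]$. By (1), this gives
$$0\le\rho_kc_k\le14R^2\quad\text{on }\mathcal Y. \tag{3}$$

To study the training points, we apply Proposition 5 to a random pair $\omega=(X,Z)$ with marginals $\hat\mu$ and $\hat\nu$. Write $\mathsf L_k=\mathsf EL_k$ and $\mathsf M_k=\mathsf EM_k$. These averages satisfy the recursion in part 2, and part 3 gives
$$\mathrm{err}(\hat\pi)\le2\,\mathsf E|Z-T_0(X)|^2+4B\sum_k\beta_k\mathsf M_k. \tag{4}$$

Given $\omega$, draw $Y_k\sim p_k(\cdot|x_k)$ and $\bar Y_k\sim\bar p_k$. Then $Y_k$ has law $\nu_k$. Let $\bar\tau_k$ be the $\ell^1$ distance between the law of $\bar Y_k$ and $\hat\nu$. We have $\bar\tau_0=0$ and $\bar\tau_{k+1}\le(1-\beta_k)\bar\tau_k+\beta_k\tau_k$, so
$$\bar\tau_k\le\max_l\tau_l,\qquad \sum_k\beta_k\bar\tau_k\le\sum_k\beta_k\tau_k. \tag{5}$$
By maximal coupling, there is a variable $Y_k'$ with
$$Y_k'\sim\nu_k,\qquad \mathsf P(Y'_k\ne\bar Y_k)\le\tau_k+\bar\tau_k. \tag{6}$$

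The next lemma says that an inexact solve is exactly optimal for its own marginals, an observation also used by Pooladian and Niles-Weed (2021).

**Lemma 7.** *For any variable $Y$ with law $\nu_k$, defined jointly with $\omega$,*
$$\rho_k\mathsf M_k+\varepsilon_k\mathrm I(\omega;Y_k)\le\rho_k\mathsf Ec_k(Y)+\varepsilon_k\mathrm I(\omega;Y).$$

*Proof.* By (2),
$$\varepsilon_k\mathsf E\,\mathrm{KL}\big(\mathrm{law}(Y|\omega)\,\|\,p_k(\cdot|x_k)\big)=\varepsilon_k\mathrm I(\omega;Y)-\mathsf E\langle x_k,Y\rangle+\mathsf E\phi_k(x_k)+\varepsilon_k\mathrm{KL}(\nu_k\|w_k).$$
The left side is nonnegative and vanishes for $Y=Y_k$. By part 1 of Proposition 5, $-\mathsf E\langle x_k,Y\rangle$ and $\rho_k\mathsf Ec_k(Y)$ differ by a quantity that depends only on the two marginal laws. ∎

### A.2 Proof of Theorem 2

By (B2), $T_0$ is a bijection from $\mathcal X$ to $\mathcal Y$ with $\lambda|x-x'|\le|T_0(x)-T_0(x')|\le\Lambda|x-x'|$. Take $\kappa=\frac14\min\{1,\lambda/\Lambda^2\}$. Then (1) gives
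$$2\kappa|y-T_0(x)|^2\le D(x,y)\le C|y-T_0(x)|^2\quad\text{on }\mathcal X\times\mathcal Y .$$
We use freely that $\kappa\le\rho_k\le1$ and $\alpha_k\le\beta_k\le\alpha_k/\kappa$.

Define $P_k=s_kT_0^{-1}+(1-s_k)\mathrm{Id}$ on $\mathcal Y$. This map is $C$-Lipschitz. Since $\psi(y')-\psi(y)-\langle T_0^{-1}(y),y'-y\rangle=D(T_0^{-1}(y),y')$,
$$0\le\psi_k(y')-\psi_k(y)-\langle P_k(y),y'-y\rangle\le C|y'-y|^2\qquad(y,y'\in\mathcal Y). \tag{7}$$

In Proposition 5, write $u=T_0(x)$ and choose $b=2\kappa|z-u|^2$. Then
$$G(y)\ge\kappa\big(|y-u|^2+|z-u|^2\big),\qquad L_0\le C|z-u|^2 .$$
Part 1 of the proposition gives
$$P_k(y)-x_k=s_k\big(T_0^{-1}(y)-T_0^{-1}(u)-\kappa(y-z)\big)+\rho_k(y-z_k),$$
and consequently
$$|P_k(y)-x_k|^2\le Cc_k(y)\qquad(y\in\mathcal Y). \tag{8}$$

At step $k$, partition $\mathbb R^d$ into cubes of side $\sqrt{\varepsilon_k}$. Choose a representative point of $\mathcal Y$ in each cube that meets $\mathcal Y$, and let $[y]$ be the representative of the cube containing $y$. For any $a\in\mathbb R^d$, the sum of $e^{-|v-a|/\sqrt{\varepsilon_k}}$ over all representatives $v$ is at most $C$. Gibbs' inequality therefore gives, for every $\mathcal Y$-valued variable $Y$,
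$$\varepsilon_k\mathrm H([Y])\le C\varepsilon_k+C\sqrt{\varepsilon_k}\,\mathsf E|Y-a|. \tag{9}$$

**Lemma 8 (Accumulation of errors).** *Let $L_k,M_k,\zeta_k\ge0$ satisfy the recursion in part 2 of Proposition 5, and suppose that*
$$M_k-L_k\le\frac{L_k+M_k}{2A}+\zeta_k\qquad(0\le k\le K).$$
*Then $\sum_k\alpha_kM_k\le CA\,(L_0+\sum_k\alpha_k\zeta_k)$.*

*Proof.* Rearranging gives $M_k\le(1+2/A)L_k+2\zeta_k$. Hence $L_{k+1}\le(1+2\beta_k/A)L_k+2\beta_k\zeta_k$. As $\sum_k\beta_k\le A/\kappa$, we obtain $L_k\le e^{2/\kappa}(L_0+2\sum_l\beta_l\zeta_l)$ for every $k$. Substitute this in the bound on $M_k$ and sum. ∎

We first treat the training points. The proof uses the block approximation of Carlier et al. (2017). One-step bounds without a logarithmic loss appear in Malamut and Sylvestre (2025) and Kato and Wang (2026).

**Lemma 9 (Training points).** *Choose $\omega=(X,Z)$ to minimize $\mathsf E|Z-T_0(X)|^2$. Then $\sum_k\alpha_k\mathsf M_k\le CA^2\Delta$ and $\mathrm{err}(\hat\pi)\le CA^3\Delta$.*

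*Proof.* We have $\mathsf E|Z-T_0(X)|^2=W_2^2((T_0)_\#\hat\mu,\hat\nu)\le C\Delta$, and so $\mathsf L_0\le C\Delta$.

Take $Y_k'$ from (6). Draw $Y$ from $\nu_k$ conditioned on the cube of $Y'_k$, independently of everything else given that cube. Then $Y\sim\nu_k$, and data processing gives
$$\mathrm I(\omega;Y)\le\mathrm H([Y_k'])=\mathrm H([Y_k]),\qquad \mathrm I(\omega;Y_k)\ge\mathrm H([Y_k])-\mathrm H([Y_k]\mid\omega).$$
Apply Lemma 7, and then (9) conditionally on $\omega$ with $a=z_k$. This yields
$$\rho_k\mathsf M_k\le\rho_k\mathsf Ec_k(Y)+C\varepsilon_k+C\sqrt{\varepsilon_k\mathsf M_k}.$$

On the event $Y_k'=\bar Y_k$ we have $|Y-\bar Y_k|\le\sqrt{d\varepsilon_k}$. There, part 1 of Proposition 5 together with (7) and (8) gives
$$c_k(Y)\le c_k(\bar Y_k)+C\sqrt{\varepsilon_kc_k(\bar Y_k)}+C\varepsilon_k .$$
On the complementary event we use (3). Altogether,
$$\begin{aligned}\mathsf M_k-\mathsf L_k&\le C\sqrt{\varepsilon_k(\mathsf L_k+\mathsf M_k)}+C(\varepsilon_k+\tau_k+\bar\tau_k)\\&\le\frac{\mathsf L_k+\mathsf M_k}{2A}+C(A\varepsilon_k+\tau_k+\bar\tau_k).\end{aligned}$$
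Lemma 8 and (5) prove the first claim. The second follows from (4). ∎

To pass to test points, we measure the distance from $(P_k(v),v)$ to the graph of the $k$-th entropic map:
$$e_k(v)=\min_{\xi\in\mathbb R^d}\big\{|\xi-P_k(v)|+|\nabla\phi_k(\xi)-v|\big\},\qquad v\in\mathcal Y .$$
The minimum is attained by continuity and coercivity. The function $e_k$ is $\ell$-Lipschitz with $\ell=1+\max\{1,1/\lambda\}$, whatever the value of $\varepsilon_k$.

Take $v=Y_k$ and $\xi=x_k$. By (8), and because $\nabla\phi_k(x_k)$ is the conditional mean of $Y_k$, we get $\int e_k^2\,d\nu_k\le C\mathsf M_k$. Also $W_2^2(\nu_k,\nu)\le2W_2^2(\hat\nu,\nu)+C\tau_k$. The Lipschitz property and Lemma 9 now give
$$\sum_k\alpha_k\int e_k^2\,d\nu\le CA^2\Delta. \tag{10}$$

The next lemma is the only place where Theorem 2 uses doubling. Kato and Wang also use doubling to pass from training to test error.

**Lemma 10 (A maximal inequality).** *For $J\ge1$, let $e_k^*(z)=\max_{v\in\mathcal Y}\{e_k(v)-|v-z|/J\}$. Then*
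$$\int(e_k^*)^2d\nu\le CJ^q\int e_k^2\,d\nu.$$

*Proof.* Drop the index $k$, and note that $e^*\ge e\ge0$ on $\mathcal Y$. Suppose $e^*(z)>0$ and let $v$ be a maximizer. Then $e^*(z)\le e(v)$ and $|v-z|\le Je(v)$.

On $U=\mathcal Y\cap B(v,e(v)/(2\ell))$ we have $e(v)/2\le e\le3e(v)/2$. Put $U_y=B(y,3Je(y))$. For $y\in U$, the ball $U_y$ contains $z$ and is contained in $B(v,5Je(v))$. By (B1), $\nu(U_y)\le CJ^q\nu(U)$. Hence
$$e^*(z)^2\le\frac4{\nu(U)}\int_Ue^2\,d\nu\le CJ^q\int_{\{e>0\}}\frac{\mathbf 1\{z\in U_y\}}{\nu(U_y)}\,e(y)^2\,\nu(dy).$$
Integrating in $z$ against $\nu$ proves the claim. ∎

**Lemma 11 (Test points).** *Apply Proposition 5 to any $x\in\mathcal X$ with $z=T_0(x)$, and put $r=\max_{k\le K+1}|z_k-z|$. For all integers $N\ge1$ and all $J\ge N$,*
$$M_k-L_k\le\frac CN(L_k+M_k)+CN\Big(\varepsilon_k+e_k^*(z)^2+\frac{r^2}{J^2}\Big).$$

*Proof.* Fix $k$. Write $e,\phi,\varepsilon$ for $e_k,\phi_k,\varepsilon_k$, and let $S=L_k+M_k$. For $v\in\mathcal Y$, choose a minimizer $\xi_v$ in the definition of $e(v)$, and set
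$$\chi(v)=\langle\xi_v,v\rangle-\phi(\xi_v)-\psi_k(v),\qquad F(y)=\phi(x_k)+\psi_k(y)-\langle x_k,y\rangle .$$
Draw $Y\sim p_k(\cdot|x_k)$ and $\bar Y\sim\bar p_k$ independently, and let $V=[Y]$. These variables take finitely many values. By part 1 of Proposition 5,
$$\rho_k(M_k-L_k)=\mathsf EF(Y)-\mathsf EF(\bar Y). \tag{11}$$

*Step 1: $\chi$ varies slowly.* For $v,v'\in\mathcal Y$, convexity of $\phi$ and (7) give
$$\begin{aligned}\chi(v')-\chi(v)&\le\langle\xi_{v'}-P_k(v),v'-v\rangle+\langle\xi_{v'}-\xi_v,\,v-\nabla\phi(\xi_v)\rangle\\&\le C\big(|v-v'|^2+e(v)^2+e(v')^2\big).\end{aligned}$$
Join $V$ to $\bar Y$ by a curve as in (B1), cut it into $N$ arcs of equal length, and sum over the arcs. With $\bar e=\max\{e(v):v\in\mathcal Y,\ |v-\bar Y|\le\gamma|V-\bar Y|\}$, we obtain
$$\chi(\bar Y)-\chi(V)\le\frac CN|V-\bar Y|^2+CN\bar e^2. \tag{12}$$

*Step 2: a lower bound at $\bar Y$.* For $y\in\mathcal Y$, convexity of $\phi$ and (8) give
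$$\begin{aligned}F(y)+\chi(y)&=\phi(x_k)-\phi(\xi_y)-\langle y,x_k-\xi_y\rangle\\&\ge\langle\nabla\phi(\xi_y)-y,\,x_k-\xi_y\rangle\ge-e(y)\big(e(y)+C\sqrt{c_k(y)}\big).\end{aligned}$$
Therefore
$$-\mathsf E[F(\bar Y)+\chi(\bar Y)]\le S/N+CN\,\mathsf E\bar e^2. \tag{13}$$

*Step 3: an upper bound at $Y$.* For each possible value $v$ of $V$, put $\pi_v=\mathsf P(V=v)$ and
$$\Theta_v=\phi(x_k)-\phi(\xi_v)+\langle\xi_v-x_k,Y\rangle.$$
By (2), $\mathsf E\exp(\Theta_v/\varepsilon)=1$ for each fixed $v$. Hence $\mathsf E[\pi_V\exp(\Theta_V/\varepsilon)]\le\sum_v\pi_v=1$. Jensen's inequality and (9) give
$$\mathsf E\Theta_V\le\varepsilon\mathrm H(V)\le C\varepsilon+C\sqrt{\varepsilon M_k}.$$
By (7) and $|Y-V|\le\sqrt{d\varepsilon}$,
$$F(Y)+\chi(V)-\Theta_V=\psi_k(Y)-\psi_k(V)-\langle\xi_V,Y-V\rangle\le C\varepsilon+e(V)^2 .$$
Therefore
$$\mathsf E[F(Y)+\chi(V)]\le S/N+CN\varepsilon+\mathsf E\bar e^2. \tag{14}$$

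*Step 4: conclusion.* We have $\mathsf E|\bar Y-z_k|^2\le2L_k$ and $\mathsf E|V-\bar Y|^2\le C(S+\varepsilon)$. Add (13), (14) and the expectation of (12). By (11),
$$M_k-L_k\le CS/N+CN(\varepsilon+\mathsf E\bar e^2).$$
Every $v$ in the definition of $\bar e$ satisfies $|v-z|\le\gamma|V-\bar Y|+|\bar Y-z_k|+r$. Since $e(v)\le e_k^*(z)+|v-z|/J$, it follows that
$$\mathsf E\bar e^2\le Ce_k^*(z)^2+C(S+\varepsilon+r^2)/J^2 .$$
As $J\ge N$, the lemma follows. ∎

*Proof of Theorem 2.* The bound on the coupling is in Lemma 9. For the map, choose $N\asymp A$ large enough that the coefficient $C/N$ in Lemma 11 is at most $1/(2A)$. For a test point we have $z=T_0(x)$, so $L_0=0$. Part 3 of Proposition 5 and Lemma 8 give
$$r^2\le CA\sum_k\alpha_kM_k\le CA^3\sum_k\alpha_k\big(\varepsilon_k+e_k^*(z)^2\big)+\frac{CA^4}{J^2}\,r^2 ,$$
with $C$ independent of $J\ge N$. Take $J$ to be a sufficiently large constant multiple of $A^2$, so that the last term is at most $r^2/2$. Since $|\mathscr T(x)-T_0(x)|\le r$, we obtain
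$$|\mathscr T(x)-T_0(x)|^2\le CA^3\sum_k\alpha_k\big(\varepsilon_k+e_k^*(T_0(x))^2\big).$$
Integrate against $\mu$, and apply Lemma 10 and (10). The result is
$$\mathrm{err}(\mathscr T)\le CA^3\big(\Delta+A^{2q}A^2\Delta\big)\le CA^{2q+5}\Delta. \qquad ∎$$

### A.3 Proof of Corollary 3

We have $W_2(\hat\mu,\mu)\le\lambda^{-1}W_2((T_0)_\#\hat\mu,\nu)$, and $(T_0)_\#\hat\mu$ is an empirical measure of $\nu$. It therefore suffices to bound $\mathbb EW_2^2(\hat\nu,\nu)$.

Under (A1), the convex body $\Omega$ is a bi-Lipschitz image of the cube. Such maps preserve upper and lower density bounds up to constants, so (F1) applies. Under (B1), we have $\nu(B(y,r))\ge\gamma^{-1}(r/2R)^q$ for $y\in\mathcal Y$ and $r\le2R$, so (F2) applies by a packing argument. In both cases $\mathbb E\Delta\le CAn^{-2/q}$, and Theorem 2 gives the upper bound.

For the lower bound, we include the standard construction. Let $\mu$ be uniform on $[0,1]^d$ and let $h=1/\lceil(2n)^{1/d}\rceil$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $\|\nabla^2\zeta\|_{\mathrm{op}}\le\frac12$. For bits $\sigma_j$ indexed by $j\in\{0,\dots,h^{-1}-1\}^d$, put
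$$\varphi_\sigma(x)=\tfrac12|x|^2+h^2\sum_j\sigma_j\,\zeta(x/h-j).$$
The map $\nabla\varphi_\sigma$ is a diffeomorphism that preserves each grid cube, and its Jacobian lies between $\frac12I$ and $\frac32I$. Thus (A1) and (A3) hold with fixed constants.

Changing one bit changes the law of the data by at most $nh^d\le\frac12$ in total variation. It changes the map on one cube only, by $ch^{d+2}$ in squared $L^2$ norm. Assouad's lemma bounds the minimax risk below by $c'h^{-d}h^{d+2}\asymp n^{-2/d}$. ∎

### A.4 Proof of Theorem 4

Here $\varphi$ is convex and $R$-Lipschitz on $\mathbb R^d$. We regard $T_0$ as defined on the set where $\varphi$ is differentiable. This set has full Lebesgue measure and almost surely contains the source sample.

The first lemma replaces (B2). Error bounds of this kind appear in Li and Nochetto (2021) and Ruan (2026). The proof below is the classical method of touching paraboloids (see Caffarelli and Cabré, 1995).

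**Lemma 12.** *For $\kappa\in(0,1]$, there is a closed set $\Gamma$ with $\mu(\Gamma^c)\le C\kappa$ such that $D(x,y)\ge\kappa|y-T_0(x)|^2$ for all $x\in\Gamma$ and all $y$.*

*Proof.* Put $h=2\kappa$. Let $\Gamma$ be the set of $x$ for which some $u$ satisfies
$$\varphi(x+v)\le\varphi(x)+\langle u,v\rangle+\frac{|v|^2}{2h}\quad\text{for all }v .$$
Convexity forces $\varphi$ to be differentiable at such an $x$, with $u=T_0(x)$. Since $|u|\le R$, the set $\Gamma$ is closed. Taking conjugates gives $D(x,y)\ge\frac h2|y-T_0(x)|^2$.

For $x,x'\in\Gamma$, it follows that
$$\langle T_0(x)-T_0(x'),x-x'\rangle=D(x,T_0(x'))+D(x',T_0(x))\ge h|T_0(x)-T_0(x')|^2 .$$
Hence $\mathrm{Id}-hT_0$ is 1-Lipschitz on $\Gamma$.

For each $a\in B_R$, the function $\varphi-|\cdot-a|^2/(2h)$ has a maximizer $x$. This point lies in $\Gamma$ and satisfies $x-hT_0(x)=a$, so $|x|\le(1+h)R$. A 1-Lipschitz map does not increase volume, so $|\Gamma\cap B_{(1+h)R}|\ge|B_R|$. Thus $|B_R\setminus\Gamma|\le((1+h)^d-1)|B_R|\le C\kappa$. ∎

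*Proof of the coupling bound.* Take $\kappa=n^{-1/d}$, and let $\omega=(X,Z)$ be an optimal coupling of $\hat\mu$ and $\hat\nu$. Lemma 12 gives
$$\kappa|y-T_0(x)|^2\le D(x,y)+4\kappa R^2\mathbf 1\{x\notin\Gamma\}\qquad(y\in\mathcal Y).$$
We may therefore take $b=\kappa|z-T_0(x)|^2+4\kappa R^2\mathbf 1\{x\notin\Gamma\}$ in Proposition 5. With this choice,
$$\mathsf L_0+\mathsf E|Z-T_0(X)|^2\le C\big(\kappa^{-1}\mathsf ED(X,Z)+\hat\mu(\Gamma^c)\big). \tag{15}$$

The function $D(x,y)-\frac12|x-y|^2$ is a function of $x$ plus a function of $y$, and $D$ vanishes on the graph of $T_0$. Hence
$$\mathbb E\,\mathsf ED(X,Z)=\tfrac12\big(\mathbb EW_2^2(\hat\mu,\hat\nu)-W_2^2(\mu,\nu)\big).$$
By (F3) and Lemma 12, the right side of (15) has expectation at most $Cn^{-1/d}\log n$.

Apply Lemma 7 to the variable $Y_k'$ of (6), using $\mathrm I(\omega;Y_k')\le\log n$. With (3) and (5), this gives
$$\rho_k(\mathsf M_k-\mathsf L_k)\le\varepsilon_k\log n+C(\tau_k+\bar\tau_k)\le\eta,\qquad \eta:=Cn^{-2/d}\log n .$$
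Thus $\mathsf L_{k+1}\le\mathsf L_k+\eta\beta_k/\rho_k$. The identity $\beta_k/\rho_k=\beta_k+1/\rho_k-1/\rho_{k+1}$ then yields
$$\mathsf M_k\le\mathsf L_0+\eta(B+1/\kappa)\quad\text{for all }k.$$
Inserting this in (4), we get
$$\mathbb E\,\mathrm{err}(\hat\pi)\le CB^2(1+Bn^{-1/d})\,n^{-1/d}\log n .$$
The factor $1+Bn^{-1/d}$ can be dropped: it is at most 2 when $B\le n^{1/d}$, and otherwise the trivial bound $\mathrm{err}(\hat\pi)\le4R^2$ suffices. Finally,
$$\beta_k-\alpha_k\le\frac{\alpha_k(1-\rho_k)}{\rho_{k+1}}=1-\frac{\rho_k}{\rho_{k+1}}\le\log\frac{\rho_{k+1}}{\rho_k},$$
so $B\le A+\log(1/\kappa)\le A+\log n$. ∎

For the map, let $\mathcal Q_j$ be the partition of $[-2R,2R)^d$ into cubes of side $h_j=4R\,2^{-j}$. Write $\mathrm{osc}_Qf$ for the diameter of the set of values that $f$ takes on $Q$.

**Lemma 13 (Average oscillation).** *If $s_K>0$, then for every $j\ge0$,*
$$\sum_{Q\in\mathcal Q_j}\big(\mathrm{osc}_Q\mathscr T+\mathrm{osc}_QT_0\big)\le C(s_Kh_j)^{1-d}.$$

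*Proof.* Let $F$ be a homeomorphism of $\mathbb R^d$ such that $|F(x)-F(x')|\ge s|x-x'|$ and $|F(x)|\le|x|+2R$. For $Q\in\mathcal Q_j$, let $U_Q$ be the open $sh_j$-neighborhood of $F(Q)$.

Take two points of the connected set $F(Q)$. Every hyperplane that cuts the segment between them orthogonally meets $F(Q)$. Its intersection with $U_Q$ therefore contains a $(d-1)$-dimensional ball of radius $sh_j$. By Fubini's theorem,
$$|U_Q|\ge c_d(sh_j)^{d-1}\,\mathrm{osc}_QF.$$
On the other hand, $F^{-1}(U_Q)$ lies in the $h_j$-neighborhood of $Q$. The sets $U_Q$ thus have overlap at most $3^d$ and lie in a ball of radius $C$. It follows that
$$\sum_{Q\in\mathcal Q_j}\mathrm{osc}_QF\le C(sh_j)^{1-d}. \tag{16}$$

For $k<K$, the map $\mathscr S^{(k)}$ is the gradient of a smooth $(1-\alpha_k)$-strongly convex function. It is therefore a homeomorphism of $\mathbb R^d$ whose inverse is $(1-\alpha_k)^{-1}$-Lipschitz. Likewise, $\mathrm{Id}+\nabla\phi_K$ is a homeomorphism with a 1-Lipschitz inverse. Since every $\nabla\phi_k$ takes values in $B_R$, (16) applies with $s=s_K$ to both $(\mathrm{Id}+\nabla\phi_K)\circ\Sigma$ and $\Sigma$. Their difference is $\mathscr T$.

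For $T_0$, apply (16) with $s=1$ to $\mathrm{Id}+\nabla\varphi_\delta$ and to $\mathrm{Id}$, where $\varphi_\delta$ is a mollification of $\varphi$. As $\delta\to0$, $\nabla\varphi_\delta$ converges to $T_0$ at every point of differentiability, so the bound passes to the limit. ∎

*Proof of the map bound.* We use dyadic chaining. Let $f=|\mathscr T-T_0|^2$. Jensen's inequality gives $\int f\,d\hat\mu\le\mathrm{err}(\hat\pi)$. Both maps take values in $B_R$, so Lemma 13 gives
$$\sum_{Q\in\mathcal Q_j}\mathrm{osc}_Qf\le C(s_Kh_j)^{1-d}.$$

Let $f_j$ equal $\inf_Qf$ on each $Q\in\mathcal Q_j$, and choose $m\ge0$ with $h_m\asymp(\log n/n)^{1/d}$. Since $f_0$ is constant and $f\ge f_m$,
$$\begin{aligned}\int f\,d(\mu-\hat\mu)&\le\int(f-f_m)\,d\mu+\sum_{j=1}^m\int(f_j-f_{j-1})\,d(\mu-\hat\mu)\\&\le Cs_K^{1-d}\Big(h_m+\sum_{j=1}^mh_j^{1-d}\max_{Q\in\mathcal Q_j}|\mu(Q)-\hat\mu(Q)|\Big).\end{aligned}$$
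This inequality holds for every realization of the samples.

For $j\le m$, there are at most $Cn$ cubes in $\mathcal Q_j$, each of mass at most $\mu_{\max}h_j^d$. By Bernstein's inequality and a union bound, the maximum has expectation at most $C(h_j^d\log n/n)^{1/2}$. Since $d>2$, the resulting geometric sum is dominated by its last term, which is $O(h_m)$. This completes the proof of Theorem 4. ∎

### A.5 Proof of Proposition 6

Let $\nu$ be uniform on $\Omega=B_1$, let $M=\mathrm{diag}(1,2,\dots,d)$, and let $\mu$ be uniform on $M^{-1}B_1$. Then $T_0(x)=Mx$, and (A1)–(A3) hold.

Suppose that the lower limit is zero. Along a subsequence, we can then choose realizations of the samples for which $\hat\nu\to\nu$ weakly and $\mathscr T(x)\to Mx$ for $\mu$-almost every $x$.

Since $|\langle x,y\rangle|\le1$ and $|\phi_0(x)|\le1$ on $B_1$, the constraint $\nu_0=\hat\nu$ implies $w_0\ge e^{-2/\varepsilon_0}\hat\nu$. Along a further subsequence, $w_0$ converges weakly to a probability measure $w$ whose support is $B_1$. Let $\phi$ be the potential (2) associated with $w$ and $\varepsilon_0$. Then $\mathscr S^{(0)}$ converges locally uniformly to the smooth diffeomorphism
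$$S=(1-\alpha_0)\mathrm{Id}+\alpha_0\nabla\phi .$$
The functions $\phi_1$ are convex, 1-Lipschitz and zero at the origin. We may therefore also assume that they converge locally uniformly to a convex function $\chi$.

Passing to the limit in the subgradient inequality gives $Mx\in\partial\chi(S(x))$ for almost every $x\in M^{-1}B_1$. Thus $\nabla\chi=MS^{-1}$ almost everywhere near $S(0)$. The smooth field $MS^{-1}$ is then a gradient there, so $M(\nabla S(x))^{-1}$ is symmetric for all $x$ near the origin.

Both factors are symmetric, so they commute. As $M$ has distinct diagonal entries, $\nabla S(x)$ is diagonal, and hence so is $\nabla^2\phi(x)$. Near the origin, $\phi$ is therefore a sum of functions of single coordinates. The moment generating function of $w$ factorizes there, so $w$ is a product measure. Its support is then a Cartesian product, which the ball $B_1$ is not when $d\ge2$. This is a contradiction. ∎
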